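\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bfPhi}{\mathbf{\Phi}}
\newcommand{\bfSigma}{\mathbf{\Sigma}}
\newcommand{\bfTheta}{\mathbf{\Theta}}
\newcommand{\bfGamma}{\mathbf{\Gamma}}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\st}{\mathsf{St}}
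\newcommand{\Span}{\mathsf{span}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\pagestyle{plain}
\title{Direction--Magnitude Decomposition as Subspace Iteration:\\
A Short Proof of Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\noindent\textbf{Abstract.}
Wei, Zhang, Li and He proved that randomly initialized, overparameterized
direction--magnitude decomposition (DMD) factorizes a low-rank positive
semidefinite matrix at a linear rate. We give a short, self-contained proof of
their theorem. It rests on one identity: each DMD step moves the current
subspace exactly as a step of subspace iteration does, for a matrix that
expands the target subspace and fixes its orthogonal complement. One error
matrix therefore contracts from the first iteration on, and saddle escape needs
no separate analysis. The argument applies to every stepsize in $(0,1)$. With a
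constant stepsize it gives accuracy $\varepsilon$ in
$\cO(\kappa\log(m/\varepsilon))$ iterations for an $m\times m$ target of
condition number $\kappa$, which confirms a conjecture of the same authors.

\medskip
\noindent\textbf{Keywords.} matrix factorization, direction--magnitude
decomposition, Riemannian gradient descent, subspace iteration\par}

\section{Introduction}

Let $\A$ be an $m\times m$ positive semidefinite (PSD) matrix of unknown rank
$r_A$. The Burer--Monteiro approach \cite{BM} fits $\A$ by $\Y\Y^\top$ with
$\Y\in\R^{m\times r}$. To be safe one takes $r>r_A$, but gradient descent then
converges only sublinearly \cite{XDD}. Direction--magnitude decomposition
(DMD), proposed by Wei, Zhang, Li and He \cite{WZLH}, avoids this loss by
working with
\begin{equation}\label{prob}
  \min_{\X\in\st(m,r),\ \bfTheta\in\mathbb{S}^r}
  f(\X,\bfTheta):=\frac14\|\X\bfTheta\X^\top-\A\|_\fro^2 .
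\end{equation}
Their main result \cite[Theorem 1]{WZLH} concerns a uniformly random start,
with $r>r_A$ and $r_A\le m/2$. Normalize $\|\A\|=1$, let $1/\kappa$ be the
smallest nonzero eigenvalue of $\A$, and put
\begin{equation}\label{def_L}
  L:=\frac{m\,r\,r_A}{(r-r_A)^2}.
\end{equation}
The theorem says that, with a stepsize of order $1/(L\kappa)$ and with high
probability, DMD reaches $f\le\varepsilon$ within
$\cO(L^2\kappa^2+L\kappa^2\log\frac1\varepsilon)$ iterations.

The proof in \cite{WZLH} follows the sum of the squared cosines of the
principal angles between $\Span(\X_t)$ and $\Span(\A)$. This sum hardly moves
near a saddle point, so the argument is split into an escape phase and a local
phase. In each, the stepsize must be small enough for a first-order gain to
outweigh a second-order retraction error. The proof also needs a monotonicity
lemma for the smallest cosine and bounds on the extreme singular values of
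Gaussian matrices, including the theorem of Rudelson and Vershynin \cite{RV}.

None of these ingredients is needed once the update is viewed as a map on
subspaces. The retraction does not change the subspace, and the gradient step
factors exactly. This note makes three contributions, which
Table~\ref{tab} places next to the original result.

\begin{table}[t]
\caption{Guarantees for DMD on \eqref{prob}, with $L$ as in \eqref{def_L}.
The first row also assumes $r_A\le m/2$.}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcccc}
\toprule
\textbf{Result} & \textbf{Rank} & \textbf{Stepsize} &
\textbf{Iteration complexity} & \textbf{Failure prob.}\\
\midrule
\cite[Theorem 1]{WZLH} & $r>r_A$ & $\Theta(\frac{1}{L\kappa})$ &
$\cO(L^2\kappa^2+L\kappa^2\log\frac1\varepsilon)$ & $\cO(e^{-\Omega(r-r_A)})$\\
\midrule
Corollary \ref{cor} & $r>r_A$ & $\Theta(\frac{1}{L\kappa})$ &
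$\cO(L^2\kappa^2+L\kappa^2\log\frac1\varepsilon)$ & $e^{-mr_A}$\\
Theorem \ref{thm} & $r\ge r_A$ & $\frac12$ &
$\cO(\kappa\log\frac m\varepsilon)$ & $1/m$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item[\ding{118}] \textbf{An exact description of one step.}
DMD is subspace iteration with an explicit, time-varying symmetric matrix
(Lemma~\ref{lem_step}).

\item[\ding{118}] \textbf{A one-phase proof.}
This identity and one Chernoff bound give a geometric error bound valid for all
$t\ge0$ (Theorem~\ref{thm}). Substituting the stepsize of \cite{WZLH} recovers
their theorem in full (Corollary~\ref{cor}).

\item[\ding{118}] \textbf{Linear dependence on $\kappa$.}
Substituting a constant stepsize instead gives the complexity
$\cO(\kappa\log\frac m\varepsilon)$, with no further work.
\end{itemize}

\medskip
\textbf{Notational conventions.}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\fro$ for
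the Frobenius norm, $\Span(\cdot)$ for the column space, and $\e_i$ for the
$i$-th coordinate vector. The symmetric $r\times r$ matrices form
$\mathbb{S}^r$, which carries the PSD order $\preceq$. The Stiefel manifold
$\st(m,r)$ consists of the $m\times r$ matrices with orthonormal columns.
A matrix is called Gaussian if its entries are independent $\mathcal N(0,1)$
variables.

\section{Related work}

\textbf{Polar parameterizations.}
The closest work is \cite{WZLH}, to which the algorithm and the theorem are
due. It follows analyses of related Riemannian methods for factorization
\cite{LZLH} and sensing \cite{WZLH25}, which also proceed in phases.
Appendix~B of \cite{WZLH} already observes that the component of $\X_t$
orthogonal to $\Span(\A)$ is multiplied by $\I_r-\eta\bfTheta_t$ before
retraction, and uses this to prove monotonicity. Our identity comes from
pulling the same factor out of the whole update. Our passage from subspace
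error to $f$ is a variant of an estimate in that appendix.

\textbf{Gradient methods for eigenspaces.}
Two special situations are well understood. For $r=1$, a Riemannian gradient
step on the Rayleigh quotient is a shifted power step; see \cite{XL} and the
rank-one analysis in \cite[Theorem 6]{WZLH}. In continuous time the direction
update becomes Oja's flow, whose column space at time $t$ is
$e^{t\A}\Span(\X(0))$; see \cite{YHM}. Lemma~\ref{lem_step} is a block,
discrete-time counterpart of these facts for low-rank $\A$. Other analyses of
block methods use convexity-like properties along geodesics \cite{AV}, or give
local rates for a stochastic update on low-rank data \cite{Tang}. For
Burer--Monteiro gradient descent with small initialization, an approximate
comparison with the power method governs the early iterations \cite{SS}.

\textbf{Subspace iteration.}
The tools we apply after Lemma~\ref{lem_step} are classical. Following those
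vectors of the current subspace that project onto the target eigenvectors is
the textbook way to analyze subspace iteration \cite[Chapter 5]{Saad}. Our
initial error matrix, and the inverse chi-square law used to bound it, come
from the analysis of randomized range finders by Halko, Martinsson and Tropp
\cite{HMT}. The Chernoff argument for a ratio of chi-square variables is as in
\cite{DG}, and is also used in \cite{WZLH} for a different theorem. We prove
the versions we need.

\section{Direction--magnitude decomposition}

Throughout, $1\le r_A\le r\le m$ and $r_A<m$. As in \cite{WZLH}, the target is
normalized so that
\[
  \A=\U\bfSigma\U^\top,\qquad \U\in\st(m,r_A),\qquad
  \kappa^{-1}\I_{r_A}\preceq\bfSigma\preceq\I_{r_A}.
\]

\subsection{The DMD iteration}
Algorithm 1 of \cite{WZLH} updates $\X$ by Riemannian gradient descent on the
surrogate $\frac14\|\X\X^\top-\A\|_\fro^2$, with stepsize $\eta$ and the polar
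retraction. The Euclidean gradient is $\X-\A\X$. Since $\X^\top(\X-\A\X)$ is
symmetric, the Riemannian gradient reduces to $-(\I_m-\X\X^\top)\A\X$. The
magnitude takes a gradient step on $f$ of size $\mu$. We fix $\mu=2$, as their
theorem does, and the iteration becomes
\begin{equation}\label{dmd}
\begin{gathered}
  \bfTheta_t=\X_t^\top\A\X_t,\qquad \G_t=\X_t\bfTheta_t-\A\X_t,\\
  \X_{t+1}=(\X_t-\eta\G_t)(\I_r+\eta^2\G_t^\top\G_t)^{-1/2}.
\end{gathered}
\end{equation}
The iterates stay in $\st(m,r)$ because $\X_t^\top\G_t=\zero$.

\subsection{DMD as subspace iteration}
The value $f(\X_t,\bfTheta_t)$ depends on $\X_t$ only through its column
space. We may therefore discard any invertible factor on the right of
$\X_{t+1}$. The retraction is one such factor, and the next lemma exhibits a
second. Write $\bfPhi_t:=\U^\top\X_t$.

\begin{lemma}\label{lem_step}
Let $\eta\in(0,1)$ and $\X_t\in\st(m,r)$. The symmetric matrix
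$\HH_t:=(\bfSigma^{-1}-\eta\bfPhi_t\bfPhi_t^\top)^{-1}$ is well defined,
satisfies $\HH_t\succeq\kappa^{-1}\I_{r_A}$, and
\begin{equation}\label{identity}
  \X_t-\eta\G_t=(\I_m+\eta\U\HH_t\U^\top)\,\X_t\,(\I_r-\eta\bfTheta_t).
\end{equation}
In particular, $\Span(\X_{t+1})=(\I_m+\eta\U\HH_t\U^\top)\,\Span(\X_t)$.
\end{lemma}

The matrix $\I_m+\eta\U\HH_t\U^\top$ maps $\Span(\U)$ to itself, stretching
each vector by at least $1+\eta/\kappa$, and it is the identity on the
orthogonal complement. This holds however close $\X_t$ is to a saddle point.

\section{Convergence of overparameterized DMD}

The initialization is that of \cite{WZLH}, namely
$\X_0=\Z_0(\Z_0^\top\Z_0)^{-1/2}$ for a Gaussian $\Z_0\in\R^{m\times r}$. This
is the standard way to sample uniformly from $\st(m,r)$
\cite[Theorem 2.2.1]{Chikuse}. Set $d:=r-r_A+1$.

\begin{theorem}\label{thm}
Let $\delta\in(0,1)$. With probability at least $1-\delta$ over $\X_0$, the
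iterates \eqref{dmd} satisfy, for every $\eta\in(0,1)$ and every $t\ge0$,
\begin{equation}\label{rate}
  f(\X_t,\bfTheta_t)\le
  \frac{3mr_A}{d}\Big(\frac{r_A}{\delta}\Big)^{2/d}
  \Big(1+\frac\eta\kappa\Big)^{-2t}.
\end{equation}
On this event, for every $\varepsilon\in(0,1)$, we have
$f(\X_t,\bfTheta_t)\le\varepsilon$ whenever
\begin{equation}\label{count}
  t\ge\frac\kappa\eta\Big(\log\frac{3mr_A}{d}
  +\frac2d\log\frac{r_A}{\delta}+\log\frac1\varepsilon\Big).
\end{equation}
\end{theorem}

\textbf{Proof sketch:}
Choose $\W_0$ with $\U^\top\W_0=\zero$ such that the columns of $\U+\W_0$ lie
in $\Span(\X_0)$. By Lemma~\ref{lem_step}, the matrices
$\W_{t+1}=\W_t(\I_{r_A}+\eta\HH_t)^{-1}$ keep this property at all later
times. Each step divides $\|\W_t\|_\fro$ by at least $1+\eta/\kappa$, and
$f(\X_t,\bfTheta_t)\le\frac12\|\W_t\|_\fro^2$. The prefactor in \eqref{rate}
bounds $\frac12\|\W_0\|_\fro^2$; it arises because the squared norm of each
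column of $\W_0$ is a ratio of independent chi-square variables. The full
proof is in Appendix~\ref{app_thm}.

\medskip
The main theorem of \cite{WZLH} corresponds to one choice of $\eta$ and
$\delta$.

\begin{corollary}[contains {\cite[Theorem 1]{WZLH}}]\label{cor}
Let $r>r_A$, $\mu=2$, and $\eta=c\,\frac{(r-r_A)^2}{mrr_A\kappa}$ for any
constant $c\in(0,1]$.\footnote{The stepsize is written with $\cO(\cdot)$ in
\cite{WZLH}. An iteration bound also requires a lower bound on $\eta$, and
their proof takes $\eta$ of exactly the present form, with a universal
constant $c<1/8$. All other stepsizes in $(0,1)$ are covered by
\eqref{count}.} With probability at least $1-e^{-mr_A}$, for every
$\varepsilon\in(0,1)$, we have $f(\X_t,\bfTheta_t)\le\varepsilon$ for all
\[
  t\ge t_\varepsilon:=\frac1c\left(
  \frac{7m^2r^2r_A^2\kappa^2}{(r-r_A)^4}
  +\frac{mrr_A\kappa^2}{(r-r_A)^2}\log\frac1\varepsilon\right).
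\]
\end{corollary}

\begin{remark}[Discussion of Theorem \ref{thm}]
Three comparisons with \cite{WZLH} are in order.

\emph{(i) Nothing is lost.}
Corollary~\ref{cor} has the same algorithm, initialization, stepsizes and
complexity as the original theorem, and it drops the hypothesis $r_A\le m/2$.
The failure probability obtained in \cite[Appendix B]{WZLH} is
$e^{-m/2}+C_3^{\,r-r_A+1}+e^{-C_2r}$, for constants $C_2>0$ and $C_3\in(0,1)$.
Ours is smaller than the first of these three terms.

\emph{(ii) Constant stepsizes.}
For $\eta=\frac12$ and $\delta=\frac1m$, the right side of \eqref{count} is
$\cO(\kappa\log\frac m\varepsilon)$. Section 6.3 of \cite{WZLH} conjectures
that overparameterized DMD can attain linear dependence on $\kappa$ when the
eigenvalues of $\A$ are well separated. This proves the conjecture, and
separation is not needed.

\emph{(iii) The role of $r$.}
At a fixed stepsize, the contraction factor in \eqref{rate} does not depend on
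$r$, and $r=r_A$ is allowed. Extra columns improve our bound by supplying a
better starting subspace: the prefactor decreases as $d$ grows.
\end{remark}

\section{Conclusion}

On matrix factorization, DMD is subspace iteration with a matrix that changes
from step to step but always expands the target subspace. Its global linear
convergence then follows from the classical argument for that method. The
identity \eqref{identity} uses the fact that $\A$ is fully observed and
vanishes on the orthogonal complement of $\Span(\U)$. Whether a perturbed
version can handle matrix sensing or completion is not addressed here.

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma \ref{lem_step}}\leavevmode
\begin{proof}
We have $\zero\preceq\bfPhi_t\bfPhi_t^\top\preceq\I_{r_A}$, and hence
$(1-\eta)\I_{r_A}\preceq\bfSigma^{-1}-\eta\bfPhi_t\bfPhi_t^\top
\preceq\kappa\I_{r_A}$. So $\HH_t$ exists and
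$\HH_t\succeq\kappa^{-1}\I_{r_A}$. Since
$\bfTheta_t=\bfPhi_t^\top\bfSigma\bfPhi_t$,
\[
  \bfPhi_t(\I_r-\eta\bfTheta_t)
  =(\bfSigma^{-1}-\eta\bfPhi_t\bfPhi_t^\top)\,\bfSigma\bfPhi_t .
\]
Left multiplication by $\U\HH_t$ gives
$\U\HH_t\U^\top\X_t(\I_r-\eta\bfTheta_t)=\A\X_t$. Inserting this expression
for $\A\X_t$ into $\X_t-\eta\G_t=\X_t(\I_r-\eta\bfTheta_t)+\eta\A\X_t$ proves
\eqref{identity}. The claim about spans follows, because the retraction factor
is invertible, and so is $\I_r-\eta\bfTheta_t$, as $\|\eta\bfTheta_t\|<1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{app_thm}\leavevmode
\begin{proof}
Take $\W_0$ from Lemma~\ref{lem_init} below, and define
$\W_{t+1}:=\W_t(\I_{r_A}+\eta\HH_t)^{-1}$. Then $\U^\top\W_t=\zero$ for all
$t$, so
\[
  (\I_m+\eta\U\HH_t\U^\top)(\U+\W_t)
  =\U(\I_{r_A}+\eta\HH_t)+\W_t
  =(\U+\W_{t+1})(\I_{r_A}+\eta\HH_t).
\]
Lemma~\ref{lem_step} and induction now give, for all $t\ge0$,
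\begin{equation}\label{invariant}
  \Span(\U+\W_t)\subseteq\Span(\X_t),\qquad
  \|\W_t\|_\fro\le\Big(1+\frac\eta\kappa\Big)^{-t}\|\W_0\|_\fro .
\end{equation}
Let $\PP:=\X_t\X_t^\top$, so that $\X_t\bfTheta_t\X_t^\top=\PP\A\PP$. Then
\begin{align*}
  4f(\X_t,\bfTheta_t)
  &\stackrel{(a)}{=}\|(\I_m-\PP)\A\|_\fro^2+\|\PP\A(\I_m-\PP)\|_\fro^2
  \le2\|(\I_m-\PP)\A\|_\fro^2\\
  &\stackrel{(b)}{=}2\|(\I_m-\PP)\W_t\bfSigma\U^\top\|_\fro^2
  \le2\|\W_t\|_\fro^2 .
\end{align*}
Here $(a)$ uses the orthogonal decomposition
$\A-\PP\A\PP=(\I_m-\PP)\A+\PP\A(\I_m-\PP)$, and $(b)$ uses
$(\I_m-\PP)(\U+\W_t)=\zero$, which is the inclusion in \eqref{invariant}.
The norm bounds in \eqref{invariant} and Lemma~\ref{lem_init} yield
\eqref{rate}, on an event that depends on neither $\eta$ nor $t$. Finally,
\eqref{count} follows from $(1+x)^2\ge e^x$ for $x=\eta/\kappa\in[0,1]$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\leavevmode
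\begin{proof}
By \eqref{def_L}, $L\ge\frac{mr_A}{r-r_A}>\frac{mr_A}{d}\ge1$. In particular,
$\eta=c/(L\kappa)\in(0,1)$. For $\delta=e^{-mr_A}$,
\[
  \log\frac{3mr_A}{d}+\frac2d\log\frac{r_A}{\delta}
  \le\frac{3mr_A}{d}+\frac{2(r_A+mr_A)}{d}\le7L .
\]
The right side of \eqref{count} is thus at most
$\frac{L\kappa^2}{c}\big(7L+\log\frac1\varepsilon\big)=t_\varepsilon$.
\end{proof}

\section{A useful lemma}

\begin{lemma}\label{lem_init}
Almost surely there is a matrix $\W_0\in\R^{m\times r_A}$ with
$\U^\top\W_0=\zero$ and $\Span(\U+\W_0)\subseteq\Span(\X_0)$. It can be chosen
so that, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
  \|\W_0\|_\fro^2\le\frac{6mr_A}{d}\Big(\frac{r_A}{\delta}\Big)^{2/d}.
\]
\end{lemma}

\begin{proof}
Complete $\U$ to an orthogonal matrix $[\U,\U_\perp]$. The matrices
$\bfGamma:=\U^\top\Z_0$ and $\bfGamma_\perp:=\U_\perp^\top\Z_0$ are
independent and Gaussian, and $\bfGamma$ has full row rank almost surely. Put
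\[
  \bfGamma^\dagger:=\bfGamma^\top(\bfGamma\bfGamma^\top)^{-1},\qquad
  \W_0:=\U_\perp\bfGamma_\perp\bfGamma^\dagger .
\]
Then $\U^\top\W_0=\zero$, and the columns of $\U+\W_0=\Z_0\bfGamma^\dagger$
lie in $\Span(\Z_0)=\Span(\X_0)$.

Fix $i\le r_A$. Let $\p\in\R^r$ be the projection of the $i$-th row of
$\bfGamma$ onto the orthogonal complement of the other rows. This complement
has dimension $d$ and is independent of the $i$-th row, so
$\zeta:=\|\p\|^2\sim\chi^2_d$. The vector $\p$ lies in the row space of
$\bfGamma$ and satisfies $\bfGamma\p=\zeta\e_i$, whence
$\bfGamma^\dagger\e_i=\p/\zeta$. Therefore
\[
  \|\W_0\e_i\|^2=\xi/\zeta,\qquad
  \xi:=\|\bfGamma_\perp\p\|^2/\|\p\|^2 .
\]
Conditionally on $\bfGamma$, the variable $\xi$ has law $\chi^2_{m-r_A}$, so
it is independent of $\zeta$. For $s>0$ and $\lambda:=\frac{d}{m+d}$, Markov's
inequality gives
\[
  \mathbb P(\xi>s\zeta)\le\mathbb E\,e^{\lambda(\xi-s\zeta)/2}
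  =(1-\lambda)^{-(m-r_A)/2}(1+\lambda s)^{-d/2}
  \stackrel{(a)}{\le}\Big(\frac{2em}{ds}\Big)^{d/2},
\]
where $(a)$ uses $(1-\lambda)^{-1}=1+\frac dm\le e^{d/m}$ and
$\lambda\ge\frac{d}{2m}$. For $s=\frac{6m}{d}(r_A/\delta)^{2/d}$ this
probability is at most $\delta/r_A$. A union bound over the $r_A$ columns
shows that $\|\W_0\|_\fro^2\le r_As$ with probability at least $1-\delta$.
\end{proof}

\end{document}
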